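\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,float}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Risk}{\operatorname{Risk}}
\allowdisplaybreaks

\title{Recovery from Unblurred Entries in Rank Two and Higher:\\ A Computational Threshold with Exponent $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the doubly sparse spiked Wigner model, a fraction $1-q$ of the entries, at unknown locations, carries no noise. We determine how many such entries are needed to recover a signal of fixed rank $r\ge2$ whose roughly $K$ nonzero rows have a continuous prior. Exact recovery becomes possible at $1-q=(1+o(1))\log K/K$. Once the support is found, a polynomial-time algorithm achieves it when $1-q\gtrsim(\log K/K)^{3/4}$, at every constant signal strength. For robust PCA of an $n\times n$ positive semidefinite matrix with Gaussian corruptions, this lowers the number of uncorrupted entries known to suffice from $\widetilde O(n^{3/2})$ to $\widetilde O(n^{5/4})$. We prove that the exponent $3/4$ is optimal among estimators of coordinate degree $K^{c}$, a class that reads entries to infinite precision and contains exact equality and determinant tests. Below the threshold, the error of every such estimator remains of the order it has with no unblurred entries. In rank one the corresponding exponent is $1$, so the gap opens with the second spike. The lower bound uses a cavity expansion that applies to singular likelihoods.
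\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Random Matrix Model}
\citet{DFWa,DFWb} introduced the doubly sparse spiked Wigner model
\begin{equation}\label{model}
X=\frac{\theta}{np}VV^T+\frac1{\sqrt{nq}}A\odot W .
\end{equation}
Here $V\in\R^{n\times r}$ has sparsity $p$, $W$ is a Wigner matrix, and $A$ is a symmetric Bernoulli$(q)$ mask. Their first paper shows that PCA has the transition of \citet{BBP} at $\theta=1$ when $np\to\infty$ and $nq\gg\log n$. Their second paper exploits something that the spectrum misses. An entry with $A_{ij}=0$ is \emph{unblurred}: it displays the signal exactly. For one Rademacher spike, unblurred entries can be recognized by their values. The resulting Identical Search algorithm recovers the spike for every $\theta>0$ once $1-q$ exceeds roughly $\log(np)/(np)$.

\subsection{Unblurred Entries Without Atoms}
\paragraph{One Spike.} Under a continuous prior, no single value certifies that an entry is unblurred. In rank one there is a substitute, because the alternating product of the entries around an unblurred even cycle equals $1$. This is the cycle consistency used in group synchronization \citep{LS,LSL}. For a dense spike, cycles of bounded length suffice when $1-q\ge n^{-1+\delta}$.

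\paragraph{Several Spikes and Robust PCA.} For $r\ge2$, cycles satisfy no identity. Recovering $VV^T$ is then an instance of robust PCA \citep{CLMW} in which nearly every entry is corrupted. When the corruptions have random signs, convex programming tolerates any constant fraction of them below one \citep{GWLCM}. The best exact recovery guarantee we know is \citet[Theorem 2]{CJSC}, which for fixed rank requires $1-q\gtrsim n^{-1/2}\log^3n$. A parameter count, however, suggests that $1-q\approx1/n$ should be enough. This leads to our question:
\begin{center}\emph{How many unblurred entries does an efficient algorithm need in order to make use of them?}\end{center}

\paragraph{Our Contribution.} For $r\ge2$ the answer is neither of the two values above. We give a polynomial-time algorithm at $1-q\approx(np)^{-3/4}$, and a matching lower bound for estimators of low coordinate degree. We also prove that the information-theoretic threshold is $\log(np)/(np)$, so the two thresholds are polynomially far apart. Unlike the convex programming results, which allow arbitrary magnitudes, our algorithm assumes a smooth noise density.

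\paragraph{Related Works on Noiseless Subsets.} The closest work concerns linear regression with Gaussian covariates, in which an unknown subset of the responses is noiseless \citep{DGKLP,CS}. With $N$ samples in dimension $d$, \citet{CS} locate a computational threshold at about $d^{3/4}N^{1/4}$ noiseless responses, with a statistical query lower bound. The exponent $1/4$ appeared earlier in heteroskedastic mean estimation \citep{LY,CV}. The idea of keeping only residuals in a narrow window comes from this literature. Substituting $d=n$ and $N=n^2$ predicts our exponent. The analogy does not settle the matrix problem, since it makes the same prediction in rank one, where it is false.

\subsection{Low Coordinate Degree}
Low-degree lower bounds for estimation were introduced by \citet{SW} and sharpened by \citet{SoW}. Polynomials are too weak a class for our problem, since they cannot express the equality test behind Identical Search; see \citet{JV} for a related failure. We therefore use \emph{coordinate degree} \citep{Hop,Kun}, which allows sums of arbitrary functions of $D$ entries.

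The difficulty is that the law of several unblurred entries can be singular with respect to the noise. The usual likelihood ratio and cumulant bounds are then infinite. Like \citet{SoW}, we use an orthogonal expansion that depends on the hidden variables. We build ours by resampling one row of $V$ at a time, which turns point masses into densities. A counting argument controls the configurations at which this process gets stuck.

\subsection{Notation}
We write $|x|$ for the Euclidean norm of a vector and $|x\wedge y|$ for the area of the parallelogram spanned by $x,y$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\max}$ is the largest absolute entry, and $\|\cdot\|_{2,\infty}$ is the largest row norm. For random variables, $\|\cdot\|_2$ is the $L^2$ norm. A set of pairs $e=ij$ is identified with the graph it spans. Constants $c,C>0$ depend only on the fixed parameters and may change between lines. ``With high probability'' (w.h.p.) means with probability $1-o(1)$.

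\section{Model Setup}

\subsection{The Spike}
The rows of $V$ are $v_i=b_i\tilde v_i$, where $b_i\sim\mathrm{Ber}(p)$ and $\tilde v_i\sim\pi$ are all independent. The support is $S=\{i:b_i=1\}$. Thus the spikes share one mask, whereas \citet{DFWa} mask each spike separately. The two conventions agree when $p=1$ or $r=1$.

\begin{assumption}[Continuous, Lower Bounded Rows]\label{as:spike}
The law $\pi$ on $\R^r$ has a density bounded by $B$ and is supported in $\{1/B\le|x|\le B\}$. Every ball of radius $s\le1$ centered in its support has mass at least $s^r/B$.
\end{assumption}

Examples are the uniform law on a spherical shell, and independent coordinates uniform on $[-2,-1]\cup[1,2]$. Unequal spike strengths can be absorbed into $\pi$. We write $\Sigma=\E\tilde v_1\tilde v_1^T\succ0$.

\subsection{The Noise}
The variables $A_{ij}\sim\mathrm{Ber}(q)$ and $W_{ij}$, $i<j$, are independent of each other and of $V$.

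\begin{assumption}[Smooth Noise]\label{as:noise}
Each $W_{ij}$ is centered, has sub-Gaussian norm at most $B$, and has a $B$-Lipschitz density.
\end{assumption}

\subsection{The Model}
We observe the off-diagonal entries of \eqref{model}. Assumptions \ref{as:spike} and \ref{as:noise} hold throughout, and the parameters are known. We fix $r,\pi,B,\theta$ and $\kappa>0$, and assume $np\ge n^\kappa$ and $q\ge1/2$. It is convenient to rescale:
\begin{equation}\label{scaled}
Z:=\frac{np}\theta X=L+\sigma A\odot W,\qquad L:=VV^T,\qquad \sigma:=\frac p\theta\sqrt{\frac nq},\qquad \eps:=1-q .
\end{equation}

\subsection{The Tasks}
\paragraph{Exact Recovery.} An estimator achieves exact recovery if it returns $L$ w.h.p. This determines $V$ up to an orthogonal transformation. We count real arithmetic, eigendecomposition and semidefinite programming as polynomial-time operations.

\paragraph{Strong Recovery.} By exchangeability, we may measure mean squared error on one entry of the support block:
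\[
\Risk(f):=\E\big[(f(X)-L_{12})^2\mid b_1=b_2=1\big].
\]
Strong recovery means $\Risk(f)\to0$.

\paragraph{Coordinate Degree.} An estimator has coordinate degree at most $D$ if $f(X)=\sum_{|I|\le D}g_I(X_I)$. The sum is over sets $I$ of at most $D$ pairs, and the $g_I$ are arbitrary square-integrable functions.

\section{Main Results}

\subsection{Recovery}
\paragraph{Recovery Algorithms (Informal).}
\begin{itemize}
\item \emph{Window Search} (Algorithm \ref{alg}) keeps the entries that lie close to the current estimate, updates the estimate from them, and halves the window.
\item \emph{Agreement Search} (Section \ref{sec:IT}) looks exhaustively for a rank-$r$ matrix that matches as many entries as possible.
\end{itemize}

\begin{theorem}[Exact Recovery in Polynomial Time]\label{thm:alg}
Let $r\ge1$ and $\theta>0$. There is a constant $C$ such that exact recovery is achievable in polynomial time whenever
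\[
1-q\ge C\Big(\frac{\log(np)}{np}\Big)^{3/4}
\]
and one of the following holds: (i) $p\ge(\log n/n)^{1/5}$; (ii) $p\ll(n\log n)^{-1/2}$; (iii) $1-q\ge C\log n/(np^2)$; (iv) $S$ is given.
\end{theorem}

\begin{theorem}[Information-Theoretic Threshold]\label{thm:IT}
Let $r\ge1$ and $\delta>0$. Exact recovery is possible if $1-q\ge(1+\delta)\frac{\log(np)}{np}$, and impossible if $1-q\le(1-\delta)\frac{\log(np)}{np}$.
\end{theorem}

\subsection{Hardness}
\begin{theorem}[Lower Bound]\label{thm:low}
Let $r\ge2$, $W_{ij}\sim N(0,1)$ and $\delta\in(0,1)$. Suppose
\[
1-q\le(np)^{-3/4-\delta}\qquad\text{and}\qquad D\le(np)^{\delta/(2r+16)} .
\]
For large $n$, every estimator $f$ of coordinate degree at most $D$ satisfies $\Risk(f)\ge cp$, even if the functions $g_I$ may depend on $S$. If $p\to0$, then moreover
\[
\Risk(f)\ge(2r-o(1))\,p/\theta^2 .
\]
\end{theorem}

The quantity $2rp/\theta^2$ is the Cram\'er--Rao value for the fully blurred model $q=1$ with known support. The next result shows that the exponent is sharp within the same class of estimators, and that $r\ge2$ is necessary.

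\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\delta>0$. An estimator of bounded coordinate degree achieves strong recovery if (a) $p$ is fixed and $1-q\ge n^{-3/4+\delta}$, or (b) $r=p=1$ and $1-q\ge n^{-1+\delta}$.
\end{proposition}

\subsection{Interpretation of Main Results: The Full Picture}
\paragraph{The Exponent.} Let $m=|S|$. PCA on the support block has entrywise error about $\sigma/\sqrt m$. A window of that width catches all $\eps m$ unblurred entries of a row, and about $\sqrt m$ blurred ones. The blurred ones cancel up to fluctuations of order $m^{1/4}$. So the window is informative when $\eps m\gg m^{1/4}$, and the noise level $\sigma$ drops out. Table \ref{table} summarizes the resulting phases.

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}\hline
$1-q=n^{-a}$ & Exact recovery & Strong recovery at low coordinate degree\\\hline
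$0<a<3/4$ & polynomial time & possible\\\hline
$3/4<a<1$ & possible by exhaustive search & impossible\\\hline
$a\ge1$ & impossible & impossible\\\hline
\end{tabular}
\caption{Fixed $p$, $\theta$ and $r\ge2$, with Gaussian noise. Earlier convex programming guarantees cover $a<1/2$.}\label{table}
\end{table}

\paragraph{Scope.} Theorem \ref{thm:low} is unconditional for the stated class. For general polynomial-time algorithms it is evidence, since low-degree predictions have known exceptions \citep{ZSWB,Mao}. It does not address weak recovery, and its proof uses the lower bound on the row norms. For $p$ between roughly $n^{-1/2}$ and $n^{-1/5}$, finding $S$ may be a further obstacle, which we do not resolve beyond condition (iii).

\section{Spike Support Regimes}\label{sec:support}
Let $u_1,\dots,u_m$ be the nonzero rows of $V$, and let $U\in\R^{m\times r}$ be their matrix. Given $S$, the $u_i$ are i.i.d.\ with law $\pi$, and the support block follows the \emph{reduced model}
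\begin{equation}\label{reduced}
Z_{ij}=L_{ij}+\sigma A_{ij}W_{ij},\qquad L_{ij}=\langle u_i,u_j\rangle,\qquad 1\le i<j\le m .
\end{equation}
Given $S$, the other entries are independent of $U$ and of this block. W.h.p.\ $m=(1+o(1))np$ and $U^TU\succeq m\Sigma/2$.

\begin{lemma}\label{lem:support}
Under the hypotheses of Theorem \ref{thm:alg}, $S$ can be found w.h.p.\ in time $O(n^2)$.
\end{lemma}
\begin{proof}
The number of zeros in row $i$ is $\mathrm{Bin}(n-1,\eps)$ given $b_i=0$, and $\mathrm{Bin}(n-1,\eps(1-p))$ given $b_i=1$. By Chernoff's bound, thresholding midway between the means misclassifies the row with probability at most $e^{-cn\eps p^2}$. A union bound handles (iii). It also handles (i), where $n\eps p^2\ge cC(\log n)^{3/4}n^{1/4}p^{5/4}\ge cC\log n$.

Under (ii), $\sigma\max|W_{ij}|=o(1)$ w.h.p. Each support row has an off-diagonal entry with $|L_{ij}|\ge c$, because $\sum_jL_{ij}^2=u_i^TU^TUu_i\ge cm$. Thresholding the largest absolute entry of each row therefore finds $S$.
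\end{proof}

\section{Window Search}

\subsection{Main Result}
We work in \eqref{reduced}. Let $\ell=\log m/m$, and let $c_0,C_1$ be constants chosen below. For $t\in\mathbb Z$, set
\[
h_t=2^{-t}C_1\sigma\sqrt\ell,\qquad s_t=\frac{c_0}{1+t^2},\qquad
\psi_t(x)=\begin{cases}x,&t<0,\\ \eps^{-1}x\,\one\{|x|\le h_t\},&t\ge0.\end{cases}
\]
Let $t_0$ be the largest integer with $h_{t_0}\ge B^2$, and let $t_1=\max(t_0,0)+\lceil3\log_2m\rceil$.

For a symmetric matrix $\widehat L$, the subroutine $M_t(\widehat L)$ draws each pair that has not been drawn before, independently with probability $s_t$. It returns the symmetric matrix equal to $\widehat L_{ij}+s_t^{-1}\psi_t(Z_{ij}-\widehat L_{ij})$ on the newly drawn pairs, and to $\widehat L_{ij}$ elsewhere. Step 2 below uses the Nystr\"om formula \citep{WS}.

\begin{algorithm}[H]
\caption{Exact Recovery by Window Search}\label{alg}
\begin{algorithmic}
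\STATE Inputs: $Z,\sigma,\eps,r,B$.
\STATE 1. Let the columns of $\Omega\in\R^{m\times r}$ be the top $r$ eigenvectors of $M_{t_0}(0)$, scaled to norm $\sqrt m$. Replace each row of norm greater than $\log m$ by zero.
\STATE 2. Set $\widehat L\gets0$. For $t=t_0,\dots,t_1-1$, set $M\gets M_t(\widehat L)$ and then $\widehat L\gets M\Omega(\Omega^TM\Omega)^{-1}\Omega^TM$.
\STATE 3. Declare $ij$ unblurred if $|Z_{ij}-\widehat L_{ij}|\le h_{t_1}$.
\STATE 4. Split $[m]$ at random into three parts. Complete each off-diagonal block $L^{(ab)}$ from its declared entries by nuclear norm minimization. Set $L^{(aa)}=L^{(ab)}(L^{(cb)})^+L^{(ca)}$ for $\{a,b,c\}=\{1,2,3\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Robust PCA with Smooth Corruptions]\label{thm:window}
Let $U$ be deterministic with $\|U\|_{2,\infty}\le B$ and $U^TU\succeq(m/B)I$, and let $m^{-B}\le\sigma\le m^B$. There are $c_0,C_0,C_1$, depending only on $r$ and $B$, such that Algorithm \ref{alg} returns $L$ w.h.p.\ whenever $\eps\ge C_0(\log m/m)^{3/4}$.
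\end{theorem}

Theorem \ref{thm:alg} follows from this and Lemma \ref{lem:support}, after enlarging $B$.

\subsection{Control of One Residual}
\begin{lemma}\label{lem:entry}
Given $\gamma>0$, take $C_1$ and then $C_0$ large enough. For large $m$, every $t$ and every $|d|\le h_t$, the variable $\xi=\psi_t(d+\sigma A_{ij}W_{ij})$ satisfies $|\E\xi-d|=o(h_t)$ uniformly, and for $k\ge2$,
\[
\E|\xi|^k\le k!\,\beta_t\,(h_tm^{3/4})^{k-2},\qquad \beta_t:=h_t^2\ell^{-1}\big(\gamma2^{-|t|}+m^{-1/5}\big).
\]
\end{lemma}
\begin{proof}
Write $h=h_t$. For $t<0$ we have $\E\xi=d$ and $\E|\xi|^k\le k!(C(h+\sigma))^k$. Since $\sigma=2^th/(C_1\sqrt\ell)$, the claim holds for large $C_1$.

For $t\ge0$, let $g$ be the density of $W_{ij}$. It is Lipschitz and hence bounded. We have
\[
\E\xi-d=\frac{1-\eps}{\eps\sigma}\int_{-h}^hx\Big[g\Big(\frac{x-d}\sigma\Big)-g\Big(\frac{-d}\sigma\Big)\Big]dx ,
\]
and therefore
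\begin{equation}\label{moments}
|\E\xi-d|\le\frac{Ch^3}{\eps\sigma^2},\qquad \E\xi^2\le\frac{h^2}{\eps^2}\Big(\eps+\frac{Ch}\sigma\Big),\qquad|\xi|\le\frac h\eps .
\end{equation}
Now $h/\sigma=2^{-t}C_1\sqrt\ell$ and $\eps\ge C_0\ell^{3/4}$. The three bounds are then at most $O(h\ell^{1/4})$, $h^2\ell^{-1}(\ell^{1/4}+CC_1C_0^{-2}2^{-t})$ and $hm^{3/4}$, respectively.
\end{proof}

\subsection{Window Search Recovery Proof}
\begin{proof}[Proof of Theorem \ref{thm:window}]
All indices used satisfy $|t|=O(\log m)$, so $1/s_t=O(\log^2m)$. Since $(1+t^2)2^{-|t|}\le2$,
\begin{equation}\label{dev}
\sqrt{\beta_t\ell/s_t}\le h_t\big(\sqrt{2\gamma/c_0}+o(1)\big).
\end{equation}
The sampling rates sum to at most $5c_0$. So w.h.p.\ at most $6c_0m$ positions in each row are diagonal or are ever drawn.

\emph{Step 1.} Let $M=M_{t_0}(0)$, and note that $\|L\|_{\max}\le h_{t_0}<2B^2$. Lemma \ref{lem:entry} gives $\|\E M-L\|=o(m)$. The matrix Bernstein inequality \citep[Theorem 6.2]{Tro} gives, w.h.p.,
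\[
\|M-\E M\|\le Cm\sqrt{\beta_{t_0}\ell/s_{t_0}}+Cm^{3/4}\log m/s_{t_0}.
\]
If $\gamma/c_0$ is small, \eqref{dev} yields $\|M-L\|\le m/(10B)$, while the $r$-th eigenvalue of $L$ is at least $m/B$. By the Davis--Kahan theorem, the singular values of $G:=U^T\Omega/m$ lie in $[c,C]$ before rows are zeroed. Zeroing changes $G$ by at most $Br/\log m$, because $\sum_j|\Omega_j|^2\le rm$. So the same holds afterwards, with constants depending only on $r$ and $B$.

\emph{Step 2.} We show that $\|\widehat L-L\|_{\max}\le h_t$ at the start of round $t$. This holds for $t=t_0$. Assume it for $t$, condition on the past, and put $N=(M-L)\Omega/m$.

By Cauchy--Schwarz, the diagonal and the previously drawn pairs contribute at most $h_t\sqrt{6rc_0}$ to each row of $N$. On the other pairs, the variables $M_{ij}-L_{ij}$ are independent with means $o(h_t)$. Bernstein's inequality, Lemma \ref{lem:entry} and $|\Omega_j|\le\log m$ give, with probability $1-O(m^{-2})$,
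\[
\|N\|_{2,\infty}\le h_t\big(\sqrt{6rc_0}+o(1)\big)+C\sqrt{\beta_t\ell/s_t}+\frac{Ch_t\log^2m}{m^{1/4}s_t}
\le h_t\big(\sqrt{6rc_0}+C\sqrt{\gamma/c_0}+o(1)\big).
\]
The updated estimate equals
\[
(UG+N)\big(G^TG+\Omega^TN/m\big)^{-1}(UG+N)^T .
\]
This is exactly $L$ when $N=0$, and $\|\Omega^TN/m\|\le\sqrt r\|N\|_{2,\infty}$. Its entrywise error is thus at most $C\|N\|_{2,\infty}$ when $\|N\|_{2,\infty}\le c$. Choosing $c_0$ small and then $\gamma$ small makes the error at most $h_t/2=h_{t+1}$.

\emph{Step 3.} The final error is at most $h_{t_1}\le\sigma m^{-3}$, so every unblurred pair is declared. A blurred pair is declared only if $|W_{ij}|\le2m^{-3}$, and w.h.p.\ there is no such pair.

\emph{Step 4.} We use the matrix completion theorem of \citet{Rec}. Consider a matrix of bounded rank and dimensions $\Theta(m)$ whose row and column spaces have bounded coherence. Given a uniformly random set of at least $Cm\log^2m$ of its entries, it is w.h.p.\ the unique completion of least nuclear norm.

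W.h.p.\ each of the three parts of $U$ has Gram matrix at least $cmI$, so the off-diagonal blocks of $L$ have bounded coherence. Given their number, the unblurred entries of a block form a uniformly random set, and w.h.p.\ there are at least $m^{5/4}$ of them. So these blocks are recovered. The formula for $L^{(aa)}$ holds because each part of $U$ has rank $r$.
\end{proof}

\section{The Coordinate Degree Lower Bound}

\subsection{Main Result}
\begin{theorem}\label{thm:lowred}
In \eqref{reduced}, let $r\ge2$, let the $u_i$ be i.i.d.\ with law $\pi$, and let $W_{ij}\sim N(0,1)$. Suppose that $\eta:=\sigma/\sqrt m$ is bounded and that $\eps\le m^{-3/4-\delta}$ with $\delta\in(0,1)$. Put $R=m^{\delta/(2r+15)}$. For large $m$, every $f$ of coordinate degree at most $R$ satisfies $\|f-L_{12}\|_2^2\ge c\eta^2$. If $\eta\to0$, then $\|f-L_{12}\|_2^2\ge(2r-o(1))\eta^2$.
\end{theorem}

To deduce Theorem \ref{thm:low}, condition on $S$ and on the entries outside the support block. This does not increase the coordinate degree. W.h.p.\ $m=(1+o(1))np$ and $\eta^2=(1+o(1))p/\theta^2$, so Theorem \ref{thm:lowred} applies with a slightly smaller $\delta$.

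\subsection{Side Information}
We first reveal enough that the blurred entries carry no further information about $u=(u_1,\dots,u_m)$. Call each pair \emph{active} independently with probability $R^{-3}$, and let $\mathcal A$ be the set of active pairs. Put $\sigma_e=\sigma/R$ for active $e$ and $\sigma_e=\sigma$ otherwise. Draw independently
\[
Y_e\sim N(L_e,\sigma_e^2),\qquad y_i\sim N(u_i,R^2\eta^2I),
\]
and let $\omega=(\mathcal A,Y,y)$. Set $Z_e=Y_e$ for inactive $e$. For active $e$, draw $Z_e$ independently from
\[
P_e:=(1-\alpha)\nu_e+\alpha\,\delta_{L_e},\qquad\nu_e:=N\big(Y_e,(1-R^{-2})\sigma^2\big),\qquad\alpha:=R^3\eps=o(1).
\]
Then $(u,Z)$ has the law \eqref{reduced}, and $\nu_e$ depends only on $\omega$.

Let $u_{-a}$ denote all rows other than $u_a$, and write $\E_a=\E[\,\cdot\mid u_{-a},\omega]$. The next proposition is the core of the proof. It says that a low-degree function is nearly uncorrelated with whatever $(u_{-a},\omega)$ leaves undetermined about $u_a$.

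\begin{proposition}\label{prop:key}
Let $f=\sum_{|I|\le R}g_I(Z_I,\omega)$ with square-integrable $g_I$. If $x=x(u,\omega)$ satisfies $|x|\le1$ and $\E_ax=0$ for some $a$, then $|\E[xf]|\le CR^{-2}\|f\|_2$.
\end{proposition}

We first describe $\E_a$. The conditional density of $u_a$ is proportional to $\pi(\xi)e^{-Q(\xi)}$, where $Q(\xi)=\frac12(\xi-\hat u_a)^T\Gamma_a(\xi-\hat u_a)$ and
\[
\Gamma_a=\frac{I}{R^2\eta^2}+\sum_{j\ne a}\frac{u_ju_j^T}{\sigma_{aj}^2},\qquad
\hat u_a=\Gamma_a^{-1}\Big(\frac{y_a}{R^2\eta^2}+\sum_{j\ne a}\frac{Y_{aj}u_j}{\sigma_{aj}^2}\Big).
\]
Both are functions of $(u_{-a},\omega)$. Given $(u,\mathcal A)$, we have $\hat u_a-u_a\sim N(0,\Gamma_a^{-1})$. Also $\E[\eta^2\Gamma_a]=\Sigma+O(1/R)$, and the independent summands of $\eta^2\Gamma_a$ have norm at most $B^2R^2/m$. By Hoeffding's inequality, $\eta^2\Gamma_a$ is within any fixed distance of $\Sigma$ except with probability $Ce^{-cm/R^4}$.

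Let $\mathcal G$ be the set of $(u,\omega)$, with all $u_i$ in the support of $\pi$, such that for all vertices $a$ and all active $e$,
\[
\tfrac12\Sigma\preceq\eta^2\Gamma_a\preceq2\Sigma,\qquad|\hat u_a-u_a|\le R\eta,\qquad|Y_e-L_e|\le\sigma .
\]
Gaussian tail bounds and a union bound give $\P(\mathcal G^c)\le e^{-cR^2}$.

Call distinct vertices $b,b'$ \emph{aligned} if $|u_b\wedge u_{b'}|\le m^{-1/2}$. This forces $u_{b'}$ to lie within distance $Bm^{-1/2}$ of the line spanned by $u_b$. Since $r\ge2$,
\begin{equation}\label{aligned}
\P(b,b'\text{ are aligned}\mid u_b)\le Cm^{-1/2}.
\end{equation}
This is the estimate that fails in rank one.

\begin{lemma}[Smoothing]\label{lem:smooth}
Fix $(u_{-a},\omega)$ such that $(u,\omega)\in\mathcal G$ for at least one value of $u_a$. Under $\E_a$, each $L_{ab}$ has a density bounded by $CR^{2r}/\eta$. If $b,b'\ne a$ are distinct and not aligned, then $(L_{ab},L_{ab'})$ has a density bounded by $CR^{2r}\sqrt m/\eta^2$.
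\end{lemma}
\begin{proof}
We have $Q(\xi)\asymp|\xi-\hat u_a|^2/\eta^2$. Let $\xi_*$ minimize $Q$ on the support of $\pi$, with value $Q_*$. By hypothesis $Q_*\le CR^2$, so $|\xi_*-\hat u_a|\le CR\eta$. Hence $Q\le Q_*+C$ within distance $\eta/R$ of $\xi_*$. Assumption \ref{as:spike} gives $\int e^{-Q}d\pi\ge c(\eta/R)^re^{-Q_*}$. On the support, the conditional density of $u_a$ is thus at most
\[
C(R/\eta)^re^{-(Q-Q_*)}\le C(R/\eta)^re^{-(Q-Q_*)/R^2}\le C(R/\eta)^r\exp\Big(-\frac{c|\xi-\hat u_a|^2}{R^2\eta^2}\Big).
\]
Its projection onto any $d$-dimensional subspace has density at most $CR^{2r}\eta^{-d}$. Divide by the Jacobian, which is $|u_b|\ge1/B$ in the first case and $|u_b\wedge u_{b'}|>m^{-1/2}$ in the second.
\end{proof}

\subsection{The Cavity Expansion}
We now begin the proof of Proposition \ref{prop:key}. By truncation we may assume that the $g_I$ are bounded, and by symmetry that $\E_1x=0$. We suppress $\omega$ from the notation.

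For $T\subseteq\mathcal A$ and $z\in\R^T$, define
\[
F_T(u,z)=\int f\ d\Big[\bigotimes_{e\in T}(\delta_{z_e}-\nu_e)\otimes\bigotimes_{e\in\mathcal A\setminus T}P_e\Big],
\qquad \|F_T\|^2=\E\int F_T(u,z)^2\prod_{e\in T}P_e(dz_e),
\]
with the convention $F_T=0$ on the event $T\not\subseteq\mathcal A$. Since $\delta_{z_e}-\nu_e$ has total mass zero, $F_T=0$ whenever $|T|>R$. This is our only use of the degree bound.

\begin{lemma}\label{lem:bessel}
We have $\sum_T9^{-|T|}\|F_T\|^2\le\|f\|_2^2$.
\end{lemma}
\begin{proof}
Fix $(u,\omega)$, and view $P_e$ and $\nu_e$ as operators that integrate out coordinate $e$. The functions $f_T=\prod_{e\in T}(I-P_e)\prod_{e\in\mathcal A\setminus T}P_e\,f$ are orthogonal and sum to $f$. Since $(I-\nu_e)(I-P_e)=I-\nu_e$, we have $F_T=\prod_{e\in T}(I-\nu_e)f_T$. Finally $\nu_e\le2P_e$ as measures, so $I-\nu_e$ has norm at most $1+\sqrt2<3$ on $L^2(P_e)$.
\end{proof}

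A \emph{term} consists of deterministic sets of pairs $H\subseteq T$ and a weight $w(u,z)$, where $z\in\R^{T\setminus H}$. Its value is
\[
[T,H,w]:=\alpha^{|T|}\,\E\int w(u,z)\,F_T(u,z,L_H)\,dz .
\]
The edges of $H$ are evaluated at their exact signal values, and the other edges of $T$ are integrated against a density. In particular $\E[xf]=[\emptyset,\emptyset,x]$.

\paragraph{The Move at a Vertex.} Fix a vertex $a$. Let $J$ range over the sets of pairs at $a$ that are not in $T$. The function
\[
F_T^a(u,z):=\sum_J(-\alpha)^{|J|}F_{T\cup J}(u,z,L_J),\qquad z\in\R^T,
\]
does not depend on $u_a$. Indeed, $P_e-\alpha(\delta_{L_e}-\nu_e)=\nu_e$. So $F_T^a$ is the integral defining $F_T$, with $P_e$ replaced by $\nu_e$ at every active pair $e\notin T$ containing $a$.

Let $H_a$ be the set of edges of $H$ at $a$. Suppose there is a weight $w'$ such that, for all $z$ and all bounded $\phi$,
\begin{equation}\label{wprime}
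\E_a\big[w(u,z)\phi(L_{H_a})\big]=\int_{\R^{H_a}}w'(u,z,z')\phi(z')\,dz' .
\end{equation}
Write $F_T$ as $F^a_T$ minus the summands with $J\neq\emptyset$. Apply $\E_a$ and \eqref{wprime} to the part containing $F_T^a$, and then expand $F_T^a$ again. This gives the identity
\begin{equation}\label{move}
[T,H,w]=\sum_J(-1)^{|J|}\big[T\cup J,(H\setminus H_a)\cup J,w'\big]-\sum_{J\ne\emptyset}(-1)^{|J|}\big[T\cup J,H\cup J,w\big].
\end{equation}
In the terms of the first sum, we say that $H_a$ has been \emph{smoothed}.

\paragraph{The Rule.} Start by applying \eqref{move} to $[\emptyset,\emptyset,x]$ at $a=1$. Here $w'=\E_1x=0$, so only terms with $T\ne\emptyset$ remain. Discard any term with $|T|>R$, since it vanishes. Split the weight of every other term by the indicators of the following cases for $(u,\omega)$, taking the first case that applies.
\begin{enumerate}
\item If $(u,\omega)\notin\mathcal G$, stop. Call this piece \emph{rare}.
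\item If $H$ has a vertex of degree one, apply \eqref{move} at the smallest such vertex.
\item If $H$ has a vertex of degree two whose two neighbors in $H$ are not aligned, apply \eqref{move} at the smallest such vertex. This gives one piece for each possible vertex.
\item Otherwise stop. Call this piece \emph{stuck}. The case $H=\emptyset$ is included here.
\end{enumerate}
Repeat the rule on all new terms. In cases 2 and 3, Lemma \ref{lem:smooth} shows that $w'$ exists. A jointly measurable version is obtained by a linear change of variables in $u_a$.

Every move increases $|T|+|T\setminus H|$, so the process terminates. It expresses $\E[xf]$ as a finite signed sum of rare and stuck terms, which we call \emph{final}. In each of them, $T$ is connected and contains vertex $1$.

For a final term, write $k=|T|$ and $h=|H|$. Let $n_T,n_H$ be the numbers of vertices of $T,H$. Let $j$ be the number of moves in its history that smoothed two edges. Induction with \eqref{wprime} and Lemma \ref{lem:smooth} gives
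\begin{equation}\label{weights}
\int|w|\,dz\le1,\qquad|w|\le(CR^{2r}/\eta)^{k-h}m^{j/2}.
\end{equation}
Moreover, smoothing takes place only on $\mathcal G$. So when $T\subseteq\mathcal A$, the weight is supported in the box $\{|z_e-Y_e|\le\sigma\text{ for all }e\in T\setminus H\}$.

\subsection{Control of the Final Terms}
The first lemma shows that the factors $\sqrt m$ in \eqref{weights} are compensated by cycles of $T$.

\begin{lemma}\label{lem:cycles}
Every final term satisfies $j/2+h-n_H\le k-n_T+1$.
\end{lemma}
\begin{proof}
The cycle rank of a connected graph is its number of edges minus its number of vertices plus one. Let $\Phi(H)=\sum\max(2\rho-1,0)$, summed over the components of $H$, where $\rho$ is the cycle rank of the component. Then $\Phi(H)\ge2(h-n_H)$. Adding an edge raises $\Phi$ by $0$, $1$ or $2$, and it raises $\Phi$ by $0$ if one endpoint is new.

Follow $H$ through the history of the term, one edge at a time. Each edge of $T$ enters $H$ once, and $n_T-1$ of these edges bring a new vertex to $T$. So the total increase of $\Phi$ is at most $2(k-n_T+1)$.

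Two edges are smoothed only when $H$ has minimum degree at least two. Deleting an edge from such a graph lowers $\Phi$ by at least one. If the edge lies on a cycle, a positive cycle rank drops. If it is a bridge, both sides contain a cycle, and $\Phi$ drops by exactly one. No deletion raises $\Phi$. Therefore $\Phi(H)+j\le2(k-n_T+1)$.
\end{proof}

The second lemma shows that a stuck graph has many edges or is unlikely.

\begin{lemma}\label{lem:stuck}
The weight of a final term vanishes outside an event of probability at most $C^km^{3h/4-n_H}$.
\end{lemma}
\begin{proof}
For a rare term, $\P(\mathcal G^c)\le e^{-cR^2}\le m^{-R-1}\le m^{-n_H}$.

For a stuck term, every vertex $b$ of $H$ has degree $d_b\ge2$, and the two neighbors of each degree-two vertex are aligned. Let $N$ be the set of all these neighbors. The required alignments form a graph on $N$ without isolated vertices, so it has a spanning forest with at least $|N|/2$ edges. Applying \eqref{aligned} leaf by leaf bounds the probability by $C^km^{-|N|/4}$.

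It remains to prove $\frac34h+\frac14|N|\ge n_H$. Every edge at a degree-two vertex leads into $N$, so $2\#\{b:d_b=2\}\le\sum_{b\in N}d_b$. Hence
\[
\frac34h+\frac14|N|\ge\sum_b\Big[\frac38d_b+\Big(\frac14-\frac{d_b}8\Big)\one\{b\in N\}+\frac14\one\{d_b=2\}\Big].
\]
The bracket equals $1$ when $d_b=2$, and it is at least $(d_b+1)/4\ge1$ when $d_b\ge3$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Consider a final term. For $e\in H$ we have $P_e\ge\alpha\delta_{L_e}$. For $e\in T\setminus H$, the measure $(1-\alpha)\nu_e$ has density at least $c/\sigma$ on $|z_e-Y_e|\le\sigma$. Thus
\[
\|F_T\|^2\ge\alpha^h(c/\sigma)^{k-h}\,\E\int_{\rm box}F_T(u,z,L_H)^2dz .
\]
By Cauchy--Schwarz,
\[
[T,H,w]^2\le\alpha^{2k-h}(C\sigma)^{k-h}\Big(\E\int w^2dz\Big)\|F_T\|^2 .
\]
Put $\lambda=R^3m^{-\delta}\le1$, so that $\alpha\le\lambda m^{-3/4}$. Use \eqref{weights}, the relation $\sigma/\eta=\sqrt m$ and Lemma \ref{lem:stuck}, followed by Lemma \ref{lem:cycles}:
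\begin{align*}
[T,H,w]^2&\le(CR^{2r}\lambda)^k\,m^{-\frac34(2k-h)+\frac12(k-h)+\frac j2+\frac34h-n_H}\|F_T\|^2\\
&=(CR^{2r}\lambda)^k\,m^{-k+j/2+h-n_H}\|F_T\|^2\\
&\le(CR^{2r}\lambda)^k\,m^{1-n_T}\|F_T\|^2 .
\end{align*}

A history that ends at a given $T$ has at most $2k$ moves. It is determined by the vertex of each move, the sum of \eqref{move} chosen at each move, the move at which each edge entered, and the final type. So at most $(Ck)^{3k}$ final terms share this $T$. Also, at most $m^{s-1}s^{2k}$ graphs with $k$ edges and $s\le k+1$ vertices contain vertex $1$. Since $k\le R$, Cauchy--Schwarz and Lemma \ref{lem:bessel} give
\[
(\E[xf])^2\le\|f\|_2^2\sum_T9^k(Ck)^{6k}(CR^{2r}\lambda)^km^{1-n_T}\le\|f\|_2^2\sum_{k\ge1}(CR^{2r+8}\lambda)^k .
\]
Finally, $R^{2r+8}\lambda=R^{2r+11}m^{-\delta}=R^{-4}$.
\end{proof}

\subsection{Lower Bound Proof}
\begin{proof}[Proof of Theorem \ref{thm:lowred}]
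Let $\bar L=\E[L_{12}\mid\omega]$. Projecting $y_1,y_2$ onto the ball of radius $B$ and taking their inner product shows that $\|L_{12}-\bar L\|_2\le CR\eta$.

Let $x=x_1+x_2$, where $x_a=x_a(u,\omega)$ is bounded by a constant and $\E_ax_a=0$. Then $\E[x\bar L]=0$. Proposition \ref{prop:key}, applied to $f-\bar L$, gives $|\E[xf]|\le CR^{-2}(\|f-L_{12}\|_2+R\eta)$. Consequently
\begin{equation}\label{test}
\E[xL_{12}]\le(\|x\|_2+o(1))\,\|f-L_{12}\|_2+o(\eta).
\end{equation}

\emph{Bounded $\eta$.} Take $x_2=0$ and $x_1=\phi-\E_1\phi$, where $\phi=\operatorname{sign}(L_{12}-\E_1L_{12})$. Then $\E[xL_{12}]=\E|L_{12}-\E_1L_{12}|$.

Condition on $(u_{-1},\mathcal A)$ with $\frac12\Sigma\preceq\eta^2\Gamma_1\preceq2\Sigma$. Now $\E_1L_{12}$ is a function of $\hat u_1$, and $|\hat u_1|\le C$ with probability at least $3/4$. The joint density of $(u_1,\hat u_1)$ is at most $B$ times the $N(0,\Gamma_1^{-1})$ density at $u_1-\hat u_1$. Integrating first over $u_1$ and then over $|\hat u_1|\le C$ gives
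\[
\P\big(|L_{12}-\E_1L_{12}|\le s\eta\big)\le\tfrac14+Cs .
\]
Hence $\E[xL_{12}]\ge c\eta$, and \eqref{test} proves the first claim.

\emph{Vanishing $\eta$.} Put $\zeta_1=\langle u_1-\hat u_1,u_2\rangle/\eta$ and $\zeta_2=\langle u_2-\hat u_2,u_1\rangle/\eta$. Given $(u,\mathcal A)$, these are centered and jointly Gaussian. Their variances tend in probability to $u_2^T\Sigma^{-1}u_2$ and $u_1^T\Sigma^{-1}u_1$. Their covariance comes only from $Y_{12}$ and is $O(R^2/m)$ w.h.p. Their second moments are bounded, because $\eta^2\Gamma_a\succeq R^{-2}I$ always holds and $\P(\mathcal G^c)\le e^{-cR^2}$. Each $\zeta_a$ thus converges in law to a variable $\zeta$ with $\E\zeta^2=\E u_1^T\Sigma^{-1}u_1=r$.

Let $\chi$ clip its argument to $[-M,M]$, and set $x_a=\chi(\zeta_a)-\E_a\chi(\zeta_a)$. Since $\chi$ is odd and $u_a-\hat u_a$ is conditionally symmetric, Bayes' formula gives
\[
\E|\E_a\chi(\zeta_a)|\le M\,\E\big\|\pi(\cdot+u_a-\hat u_a)-\pi\big\|_{L^1(\R^r)} .
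\]
The right side tends to zero by continuity of translations in $L^1$. Moreover, $L_{12}-\eta\zeta_a$ is a function of $(u_{-a},\omega)$, so $\E[x_aL_{12}]=\eta\E[x_a\zeta_a]$. It follows that
\[
\E[xL_{12}]/\eta\to2\E[\zeta\chi(\zeta)]\ge2\E\chi(\zeta)^2,\qquad\|x\|_2^2\to2\E\chi(\zeta)^2 .
\]
By \eqref{test}, $\liminf\|f-L_{12}\|_2^2/\eta^2\ge2\E\chi(\zeta)^2$. Let $M\to\infty$.
\end{proof}

\section{Agreement Search}\label{sec:IT}
We prove Theorem \ref{thm:IT}. It parallels the minimum degree threshold for rigidity of random graphs \citep{LNPR}, where the edges are known. The use of sign patterns for low-rank matrices follows \citet{SAJ}.

\subsection{Impossibility}
If $\eps\le(1-\delta)\log(np)/(np)$, the graph of unblurred pairs in $S$ has an isolated vertex w.h.p. Reveal $S$ and $A$, let $i$ be the first isolated vertex, and reveal every row of $V$ except $v_i$. The entries that depend on $v_i$ are all blurred, so they have a joint density given $v_i$. The posterior of $v_i$ is therefore absolutely continuous. For $j\in S\setminus\{i\}$, the posterior of $L_{ij}$ has no atom, and every estimator fails almost surely. \qed

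\subsection{Recovery}
Assign each pair to a first batch with probability $s=(\log np)^{-1/2}$, and to a second batch otherwise. Only nonzero entries of $Z$ are counted below.
\begin{enumerate}
\item Choose $v'_1,\dots,v'_n\in\R^r$, at most $2np$ of them nonzero, to maximize the number of first-batch pairs with $\langle v'_i,v'_j\rangle=Z_{ij}$.
\item For each $i$, choose $\hat v_i$ to maximize the number of second-batch pairs $ij$ with $\langle\hat v_i,v'_j\rangle=Z_{ij}$. If this number is at most $r$, set $\hat v_i=0$. Return the Gram matrix of the $\hat v_i$.
\end{enumerate}
We use two facts, both of which hold almost surely. Any $r$ nonzero rows of $V$ are linearly independent. Also, no member of a fixed polynomial family with $d$ parameters matches $d+1$ blurred entries. The second fact holds because a polynomial image of $\R^d$ in $\R^{d+1}$ has measure zero.

\paragraph{Step 1 Finds Most Rows.} Let $G_1$ be the set of unblurred first-batch pairs in $S$. W.h.p.\ $|G_1|\gg m$, and $V$ is a candidate with $|G_1|$ agreements. The maximizer matches at most $2rnp$ blurred entries. So it agrees with $L$ on all but an $o(1)$ fraction of $G_1$.

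For $N\ge d$, a list of $N$ quadratic polynomials in $d$ variables has at most $(CN/d)^d$ sign patterns \citep{War,GJ}. Hence, given $V$, the family of sets $\{ij\subseteq S:\langle v'_i,v'_j\rangle\ne L_{ij}\}$ has VC dimension $O(m)$. We may generate $G_1$ from a Poisson number of independent uniform pairs in $S$. An $o(1)$ fraction of these draws are repeats, since $s\eps\to0$. The uniform law of large numbers for VC classes \citep[Section 8.3]{Ver} now shows that, w.h.p., the maximizer agrees with $L$ on all but $o(m^2)$ pairs in $S$.

Pick $r$ indices $I\subseteq S$ with $o(m)$ disagreements each. Let $J\subseteq S\setminus I$ consist of the indices that agree with all of them, so that $|J|=(1-o(1))m$. For $j\in J$ we have $V'_Iv'_j=V_Iv_j$. The right sides span $\R^r$, so $V'_I$ is invertible, and $v'_j=Ov_j$ on $J$ for a single matrix $O$. In the same way, find $r$ rows and $r$ columns inside $J$ on which all pairs agree. These give $O^TO=I$.

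\paragraph{Step 2 Finds All Rows.} Condition on $V$, the batches and the first-batch entries. W.h.p.\ each $i\in S$ has $(1-o(1))m$ second-batch pairs into $J$. For a small $c=c(\delta)$, Chernoff's bound shows that fewer than $c\eps m$ of them are unblurred with probability at most
\[
\exp\big(-(1-c\log(e/c)-o(1))\eps m\big)\le m^{-1-\delta/2}.
\]
Since $|S\setminus J|=o(m)$, the probability that $i$ has at least $c\eps m/2$ unblurred second-batch pairs into $S\setminus J$ is at most $(o(1))^{c\eps m/2}=o(1/m)$. W.h.p.\ neither event occurs for any $i\in S$.

The vector $Ov_i$ then has at least $c\eps m$ agreements. Any other vector matches at most $r-1$ unblurred entries into $J$, at most $r$ blurred entries, and at most $c\eps m/2$ further entries. So $\hat v_i=Ov_i$. If $i\notin S$, all nonzero entries of row $i$ are blurred, so $\hat v_i=0$. The output is $L$. \qed

\appendix
\section{Appendix}
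\subsection{Proof of Proposition \ref{prop:sharp}}
We use self-avoiding paths, as in \citet{HS}. Consider two paths of length $k$ from vertex $1$ to vertex $2$. If they share $j<k$ edges, they share at least $j$ inner vertices. To see this, fix an unshared edge of the first path, and send each shared edge to its endpoint nearer that edge.

\paragraph{Part (a).} We may assume $\delta\le1/4$. Here $\sigma\asymp\sqrt n$. Let $\psi(z)=\eps^{-1}z\one\{|z|\le B^2\}$. The computation \eqref{moments} gives
\[
\E[\psi(Z_e)\mid V]=L_e+o(1),\qquad\E[\psi(Z_e)^2\mid V]\le Cn^{1-2\delta}.
\]
Let $f_k$ be the average of $\prod_{e\in P}\psi(Z_e)$ over all paths $P$ of length $k$ from $1$ to $2$. Then
\[
\E[f_k\mid V]=v_1^T(V^TV/n)^{k-1}v_2+o(1),
\]
which converges in $L^2$ to $v_1^T(p\Sigma)^{k-1}v_2$. Two uniform paths share $j<k$ edges with probability $O(n^{-j})$, and they coincide with probability $O(n^{1-k})$. Therefore
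\[
\operatorname{Var}(f_k\mid V)=O(n^{-2\delta}+n^{1-2\delta k}).
\]
Fix an integer $k_0>1/(2\delta)$. By Cayley--Hamilton, the identity matrix is a linear combination of the matrices $(p\Sigma)^{k-1}$ with $k_0\le k<k_0+r$. The same combination of the $f_k$ has vanishing risk.

\paragraph{Part (b).} Fix an odd $k>2/\delta$. For a path $P=(e_1,\dots,e_k)$ from $1$ to $2$, put $\Pi(P)=Z_{e_1}Z_{e_2}^{-1}Z_{e_3}\cdots Z_{e_k}$. Let $f$ be the average of $\eps^{-2k}\Pi(P)\one\{\Pi(P)=\Pi(P')\}$ over internally disjoint pairs $(P,P')$ of such paths. Almost surely, equality holds exactly when both paths are unblurred, and in that case $\Pi(P)=L_{12}$. So $f=L_{12}N/\E N$, where $N$ counts the unblurred pairs of paths.

Two pairs with $j$ common edges have at least $j$ common inner vertices if $j<k$, and at least $j-2$ otherwise. Hence $\operatorname{Var}(N)/(\E N)^2=O(n^{-\delta}+n^{2-k\delta})\to0$. \qed

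\end{document}
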